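\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\mathbb{A}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}_\beta}
\newcommand{\xs}{x^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Highly-Smooth Zero-th Order Learning Without the Dimension Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex optimization from noisy function values when the objective is the risk of a
linear predictor in $\rb^d$ and the loss is smooth of order $\beta>2$. Known rates that use
high-order smoothness degrade polynomially with $d$. We show that the minimax error after $N$
rounds of unconstrained optimization has exact order $N^{-\beta/(3\beta+2)}$ whenever
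$N\le d^{3+2/\beta}$. The upper bound holds in every dimension and contains neither $d$ nor a
logarithm. We also find the exact rates under a norm constraint and with a ridge penalty, and
show that the convex rates remain optimal in the online setting. For logistic regression with one
loss value per example, the optimal dimension-free exponent is $1/3$. Our algorithm couples
gradient descents at several smoothing radii. It pays only for the error that smoothing makes on
function values, although the smoothed functions are not convex.
\end{abstract}

\section{Introduction}

A learner who can evaluate a loss but cannot differentiate it must recover descent directions
from noisy numbers. \citet{BP} showed that this becomes easier as the loss becomes smoother: a
convex function on $\rb^d$ with smoothness of order $\beta$ can be minimized in $N$ rounds with
error of order $(d^2/N)^{(\beta-1)/(2\beta)}$. Their guiding example was online supervised
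learning, and logistic regression in particular. They left open whether the scaling in the
dimension, the exponent without strong convexity, and the online rates are optimal.

We answer these three questions, in high dimension, for risks of linear predictors. The dimension
factor can be removed altogether, and the optimal exponents are new. The main obstacle was
pointed out by \citet{BP}. High-order smoothing at radius $\delta$ changes values by
$\delta^\beta$ and gradients by $\delta^{\beta-1}$. Since it also destroys convexity, gradient
descent is charged the larger of the two errors. We show how to pay the smaller one.

Let $f_1,\dots,f_N$ be convex functions on $\rb^d$, fixed in advance, and let $\mathbb B$ be the
Euclidean unit ball. The output set $K$ is either $\rb^d$ (\emph{unconstrained}) or a nonempty
closed convex subset of $\mathbb B$ (\emph{constrained}). There are two criteria.
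\begin{itemize}
\item \emph{Stochastic optimization}: $f_n=f$ for all $n$, and a final output $\hat x\in K$ has error
$\E f(\hat x)-\min_{K\cap\mathbb B}f$. For $K=\rb^d$ this is the usual error whenever $f$ has a
minimizer in $\mathbb B$.
\item \emph{Online optimization}: outputs $x_1,\dots,x_N\in K$ have regret
$\frac1N\sum_n\E f_n(x_n)-\min_{x\in K\cap\mathbb B}\frac1N\sum_nf_n(x)$.
\end{itemize}
In round $n$ the learner outputs $x_n$, picks two points $y_n^+,y_n^-$ anywhere in $\rb^d$, and
observes $f_n(y_n^\pm)+\varepsilon_n^\pm$. This is the two-point protocol of \citet{BP}. The two
noises need not cancel, so for a fixed function it amounts to $2N$ ordinary queries. Given the past
and the learner's randomization, the noise at a query $y$ is centered and satisfies one of
\[
\text{(N1)}\quad \E\,\varepsilon^2\le1,\qquad\qquad
\text{(N2)}\quad \E\,\varepsilon^2\le2\,(1+\|y\|_\Sigma^2),
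\]
where $\|y\|_\Sigma^2=y^\top\Sigma y$ and $\Sigma$ is the feature matrix defined below. We assume
(N1) unless stated otherwise. The weaker condition (N2) covers sampling noise, which grows with the
query.

Figure~\ref{fig} collects the results. It uses the quantities
\begin{equation}\label{eq:nu}
\nu_1=\sqrt{\frac dN}\,\max\Big\{1,\frac N{d^2}\Big\}^{\frac1{\beta+2}},\qquad
\nu_2=\sqrt{\frac dN}\,\Big(\frac Nd\Big)^{\frac1{2\beta}},\qquad \nu=\min\{\nu_1,\nu_2\}.
\end{equation}
For $N\ge d$ we have $\nu_1\le1$, and $\nu=\nu_1$ as long as $N\le d^{3+4/(\beta-2)}$.
Throughout, $c$ and $C$ denote positive constants that depend only on $\beta$.

\begin{figure}[t]
\centering\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c|c}
 & Criterion & Minimax rate & Range\\\hline
Unconstrained, convex & stochastic, online & $N^{-\frac{\beta}{3\beta+2}}$ & $N\le d^{3+2/\beta}$\\
Unit ball, convex & stochastic, online & $(d^{\beta-2}/N^\beta)^{\frac1{2\beta+4}}$ & $d^2\le N\le d^{3+2/\beta}$\\
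Unit ball, ridge $\mu\in[\frac1d,1]$ & stochastic & $\min\{\nu,\nu^2/\mu\}$ & $N\ge d^2$\\
Unconstrained, logistic & stochastic & $N^{-1/3+o(1)}$ & $N\le d^3$
\end{tabular}
\caption{Rates proved in this paper. In the first three rows the upper and lower bounds agree up to
a factor that depends only on $\beta$.}\label{fig}
\end{figure}

\subsection{Smoothness assumption}

Fix a real $\beta>2$ and let $m=\lceil\beta\rceil-1$. A loss $\ell$ on a Euclidean space is
\emph{admissible} if it is convex, $m$ times continuously differentiable, and
\[
\|\nabla\ell(0)\|\le1,\qquad \nabla^2\ell\preceq I,\qquad
\|D^m\ell(u)-D^m\ell(v)\|\le\|u-v\|^{\beta-m},
\]
the last norm being the multilinear operator norm. The class $\G$ consists of the functions
\[
f(x)=\E\,\ell(Ax),
\]
where $(\ell,A)$ is random, $\ell$ is admissible, $\E|\ell(0)|<\infty$, and the matrix $A$ has $d$
columns and Frobenius norm at most one. The learner knows $\beta$, and knows nothing about the
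losses or the features. We assume $f_n\in\G$ for all $n$. With $\Sigma=\E A^\top A$,
\begin{equation}\label{eq:basic}
0\preceq\nabla^2f\preceq\Sigma\preceq I,\qquad \operatorname{tr}\Sigma\le1,\qquad
\|\nabla f(x)\|\le1+\|x\|_\Sigma .
\end{equation}
A single row $A=a^\top$ gives the generalized linear models with bounded features and
$\ell''\le 1$, least squares included. Several rows give multi-class models.

\paragraph{Example: logistic regression.}
Let $f(x)=\E\log(1+e^{-\ip ax})$ with $\|a\|\le1$, and let a query $y$ return
$\log(1+e^{-\ip ay})$ for a fresh hidden example $a$. The response lies in
$[0,1+|\ip ay|]$, so (N2) holds. All derivatives of the logistic loss are bounded. Hence for every
$\beta$ the function $f$ belongs to $\G$ after multiplication by a constant $c\le1$.

\subsection{Related work}

Kernels that exploit high-order smoothness go back to \citet{PT}. The bounds of \citet{BP} were
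sharpened under strong convexity by \citet{APT} and \citet{ACPT}. The resulting rate
$(d^2/N)^{(\beta-1)/\beta}$ is optimal for general strongly convex functions \citep{Zhang,Loginov}.
For general convex functions in high dimension, \citet{Loginov}, building on \citet{RH}, prove the
lower bound $(d^2/N)^{\beta/(2\beta+2)}$, which does not meet the upper bound of \citet{BP}. They
also replace $d^2$ in the upper bounds by a power between $d^{3/2}$ and $d^{5/3}$ under
Hilbert--Schmidt smoothness, a condition that generalized linear models satisfy. \citet{AT} treat
additive models. Without smoothness, \citet{ODG} obtain the rate $(d^{2+1/\sqrt2}/N)^{1/2}$ up to
logarithms. All of these upper bounds grow polynomially with $d$.

With exact function values, the trace of the Hessian can replace the dimension \citep{Yue}. It is
also known from private learning that isotropic noise in the iterate does little harm to an
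unconstrained linear predictor \citep{JT,Song}. We use this observation, but it does not address
the bias of high-order kernels. \citet{HPGS} show that bounds on the bias and variance of a gradient
estimate cannot, by themselves, improve on the usual tradeoff.

Several ingredients of our method are borrowed. Telescoping over radii is multilevel Monte Carlo
\citep{Giles,HCH}. Here the variance of the increments grows with the level, so telescoping alone
gains nothing. Steering an accumulated error back towards zero is the idea of \citet{Blackwell}.
Taking a gradient at a random point of a segment, so as to obtain a difference of values, is used
by \citet{CMO}. Comparing iterates with an auxiliary sequence is a standard device
\citep{Mania}. The new steps are the one-sided estimate of Lemma~\ref{lem:onesided}, the coupling
built on it, and the matching hard instances.

\section{Smoothing Lemmas}

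\paragraph{Kernel estimates with Gaussian directions.}
Let $r$ be uniform on $[-1,1]$ and let $Z\sim\mathcal N(0,I_d)$ be independent of $r$. Fix a
polynomial $k$ with $\E\,rk(r)=1$ and $\E\,r^{i}k(r)=0$ for $2\le i\le m+1$; \citet{BP} construct
one from Legendre polynomials. For $0<\delta\le1$, set
\[
\hat f_\delta(x)=\E\big[rk(r)f(x+\delta rZ)\big],\qquad
G_\delta(y)=\frac{k(r)}{2\delta}\big[f(y+\delta rZ)+\varepsilon^+-f(y-\delta rZ)-\varepsilon^-\big]Z .
\]
The perturbation has length about $\delta\sqrt d$, but it moves each prediction by only about
$\delta$. The first lemma adapts the smoothing lemma of \citet{BP} to this scaling. Both lemmas of
this section are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:smooth}
There is $L\ge1$, depending only on $\beta$, such that for all $f\in\G$ and $0<\delta\le1$,
\[
|\hat f_\delta-f|\le L\delta^\beta,\qquad \|\nabla\hat f_\delta-\nabla f\|\le L\delta^{\beta-1},\qquad
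\nabla^2\hat f_\delta\preceq L\Sigma,\qquad \E\,G_\delta(y)=\nabla\hat f_\delta(y).
\]
The matrix $\E\,G_\delta(y)G_\delta(y)^\top$ is at most $L(\delta^{-2}+\|\nabla f(y)\|^2)I$ under
(N1), and at most $L\delta^{-2}(1+\|y\|_\Sigma^2)I$ under (N2).
\end{lemma}

\paragraph{Choosing the sign of the bias.}
The bias may be of order $\delta^{\beta-1}$. However, in any one direction $D$ of our choice we can
make it almost nonnegative, by averaging the gradient along a segment in that direction. Write
$B_f(y,x)=f(y)-f(x)-\ip{\nabla f(x)}{y-x}\ge0$.

\begin{lemma}\label{lem:onesided}
Let $f\in\G$, $x,D\in\rb^d$, $\eta=L\delta^\beta$, $B=B_f(x+D,x)$, and
\[
b=\int_0^1\nabla\hat f_\delta(x+tD)\,dt-\nabla f(x).
\]
Then $\|b\|^2\le2L(B+2\eta)$, and for every $w\in\rb^d$,
\begin{equation}\label{eq:onesided}
\ip b{D-w}\ \ge\ \tfrac12B-3\eta-L\|w\|_\Sigma^2 .
\end{equation}
\end{lemma}

Only the value error $\eta$ appears. The vector $w$ allows the desired direction to be known up to
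noise. That noise is measured by $\|\cdot\|_\Sigma$, so it may have a large Euclidean norm if it is
spread over many directions.

\section{Unconstrained Optimization}

The algorithm has a step size $\gamma>0$, a radius $\delta\in(0,1]$ and a shift size $s>0$. Let
$\theta=(\beta-2)/8$ and
\[
\delta_j=2^{-j}\delta,\qquad \gamma_j=2^{\theta j}\gamma,\qquad s_j=2^{-(2+4\theta)j}s .
\]
Let $J\ge0$ be the first index with $s_J\le1/(\gamma N)$, and let $p_j\propto2^{-\theta j}$ be a
probability vector on $\{0,\dots,J\}$. We store vectors $z^0,\dots,z^{J+1}$, all initialized at a
point $x_1$. The last one never moves. In this section $x_1=0$. Round $n$ is as follows.
\begin{enumerate}
\item Output $x_n=z^0$. Draw a level $j$ from $(p_j)$ and $t$ uniformly from $[0,1]$.
\item Use the two queries to $f_n$ to compute $G=p_j^{-1}\,G_{\delta_j}\big(x_n+ts_j(z^j-z^{j+1})\big)$.
\item Update
\begin{equation}\label{eq:alg}
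z^j\leftarrow z^j-\gamma_jG,\qquad\text{and, if } j<J,\qquad z^{j+1}\leftarrow z^{j+1}+\gamma_{j+1}G .
\end{equation}
\end{enumerate}
The final output is $\bar x=\frac1N\sum_nx_n$. A round takes $O(d)$ operations, and $J=O(\log N)$
for the parameters used below.

To see why this works, let $g^j$ be the mean gradient estimate at level $j$, with $g^{-1}=0$. The
vector $z^j$ runs gradient descent on the increment $g^j-g^{j-1}$. Summation by parts gives
\[
\sum_{j=0}^J\ip{g^j-g^{j-1}}{z^j-z^{J+1}}
=\ip{\nabla f(x_n)}{x_n-z^{J+1}}+\sum_{j=0}^J\ip{g^j-\nabla f(x_n)}{z^j-z^{j+1}} .
\]
The left side is a sum of linear regrets. On the right, the bias of level $j$ is tested only against
$z^j-z^{j+1}$. The algorithm knows this vector, so Lemma~\ref{lem:onesided} applies. In the proof we
replace $z^{J+1}$ by the unknown optimum and the other vectors by noise-free versions, and the
differences play the role of $w$.

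\subsection{Convex Mappings}

\begin{proposition}[Unconstrained, Convex]\label{prop:unc}
Let $f\in\G$ and $\tau=N^{-\beta/(3\beta+2)}$. Run the algorithm with
\[
\gamma=\frac{\alpha^2}{\tau N},\qquad \delta=\alpha\,\tau^{1/\beta},\qquad s=1,
\]
where $\alpha\in(0,1)$ is a small enough constant depending only on $\beta$. Under (N1), for all $d$
and $N$,
\[
\E f(\bar x)-\min_{\mathbb B}f\ \le\ C\,N^{-\beta/(3\beta+2)} .
\]
The same bound holds under (N2) if $f$ has a global minimizer in $\mathbb B$.
\end{proposition}

The proof is in Appendix~\ref{app:unc}. Two comments are in order.
\begin{itemize}
\item \textbf{Where the dimension goes.} The iterates carry noise of variance $O(\tau)$ in every
direction, so their norm may be of order $\sqrt{d\tau}$. Since $\operatorname{tr}\Sigma\le1$, this
noise raises the risk by only $O(\tau)$.
\item \textbf{What the coupling buys.} The statistical error at radius $\delta$ is
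$(N\delta^2)^{-1/3}$. Balancing it against the usual bias $\delta^{\beta-1}$ gives the exponent
$(\beta-1)/(3\beta-1)$. We balance it against $\delta^\beta$, which gains one full order of
smoothness. Proposition~\ref{prop:lower} shows that no further gain is possible.
\end{itemize}

\subsection{Logistic Regression}

\begin{proposition}[Logistic regression]\label{prop:logistic}
Consider logistic regression with $\|a\|\le1$, a minimizer in $\mathbb B$, and one loss value per
fresh example. For every $\chi<1/3$ there is an algorithm whose error after $2N$ examples is at most
$C_\chi N^{-\chi}$, in every dimension.
\end{proposition}

This is Proposition~\ref{prop:unc} under (N2), applied to the rescaled loss with $\beta$ large
enough that $\beta/(3\beta+2)\ge\chi$.

\section{Constrained Optimization}

Now $K\subset\mathbb B$. We allow a ridge penalty and minimize $F=f+\frac\mu2\|\cdot\|^2$ for a known
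$\mu\in[0,1]$. Queries are still unrestricted. The algorithm starts from any $x_1\in K$, and only the
update of $z^0$ changes: in every round,
\begin{equation}\label{eq:proj}
z^0\leftarrow\Pi_K\big(z^0-\gamma(\mathbf 1_{\{j=0\}}G+\mu z^0)\big).
\end{equation}
The proofs for this section are in Appendix~\ref{app:con}.

\subsection{Convex Mappings}

\begin{proposition}[Constrained, Convex]\label{prop:con}
Let $f\in\G$, $N\ge d$, $R\in(0,2]$, and $\bar\delta=\min\{1,(d^2/N)^{1/(\beta+2)}\}$. Take
\[
\gamma=\frac{\alpha^2R}{\nu_1N},\qquad\delta=\alpha\bar\delta,\qquad s=\frac{\bar\delta^{\beta}}{R\nu_1},
\]
with $\alpha\in(0,1)$ small enough depending only on $\beta$. Then for every $\xs\in K$,
\[
\E F(\bar x)-F(\xs)\le C\nu_1\Big(R+\frac{\|x_1-\xs\|^2}R\Big).
\]
In particular, $R=2$ gives error at most $C\nu_1$.
\end{proposition}

\begin{itemize}
\item \textbf{Up to $N=d^2$.} The rate is $\sqrt{d/N}$. This is the rate that \citet{Duchi} obtain
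when the noise cancels between the two queries.
\item \textbf{Beyond $N=d^2$.} The rate is $(d^{\beta-2}/N^\beta)^{1/(2\beta+4)}$. It meets the
unconstrained rate at $N=d^{3+2/\beta}$, where both equal $1/d$.
\end{itemize}

\subsection{Strongly-Convex Mappings}

\begin{proposition}[Constrained, Strongly-convex]\label{prop:sc}
For $f\in\G$, $\mu\in(0,1]$ and $N\ge d$, there is an algorithm with
$\E F(\hat x)-\min_KF\le C\nu^2/\mu$.
\end{proposition}

The bound $\nu_1^2/\mu$ comes from restarting the algorithm of Proposition~\ref{prop:con}. The bound
$\nu_2^2/\mu$, which is better for very large $N$, comes from ordinary gradient descent at a single
radius.

\section{Lower Bounds}

The following bounds hold for every randomized adaptive algorithm that makes $2N$ queries anywhere in
$\rb^d$. They are proved in Appendix~\ref{app:lower}.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let the noises be independent standard Gaussians.
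\begin{itemize}
\item[(i)] If $N\le d^{3+2/\beta}$, every algorithm with output in $\rb^d$ has error at least
$cN^{-\beta/(3\beta+2)}$ on some $f\in\G$ that has a global minimizer in $\mathbb B$.
\item[(ii)] If $N\ge d^2$ and $\mu\in[0,1]$, every algorithm with output in $\mathbb B$ satisfies, for
some $f\in\G$,
\[
\E F(\hat x)-\min_{\mathbb B}F\ \ge\ c\,\min\Big\{\nu,\ \frac{\nu^2}{\mu+1/d}\Big\}.
\]
\end{itemize}
In both cases the hard functions use only matrices $A$ with a single row.
\end{proposition}

Part (i) matches Proposition~\ref{prop:unc}. For part (ii), note that $\nu\ge1/d$ exactly when
$N\le d^{3+2/\beta}$, and that $\nu=\nu_1$ in this range. So (ii) matches
Propositions~\ref{prop:con} and~\ref{prop:sc} whenever $N\le d^{3+2/\beta}$ or $\mu\ge1/d$.

As in \citet{Shamir} and \citet{APT}, the hard functions are small perturbations of a quadratic.
Here each perturbation lies along a hidden direction in its own block of coordinates. Other examples
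supply the same curvature in all remaining directions, so the quadratic part reveals nothing. The new
exponents come from choosing the number of blocks.

\begin{proposition}[Lower bound for logistic regression]\label{prop:loglower}
In the setting of Proposition~\ref{prop:logistic}, if $N\le d^3$, every algorithm has error at least
$cN^{-1/3}$ for some distribution of $a$, where $c>0$ is universal.
\end{proposition}

Thus function values alone suffice for dimension-free logistic regression, but they cannot give the
dimension-free rate $N^{-1/2}$ of gradient methods.

\section{Online Optimization}

The coupling never compares values from different rounds, so it tolerates changing functions.

\begin{proposition}[Online]\label{prop:online}
Let $f_1,\dots,f_N\in\G$ be fixed in advance, with possibly different matrices $\Sigma_n$, and assume
(N1). The regret is at most
\begin{itemize}
\item[--] $CN^{-\beta/(3\beta+2)}$ in the unconstrained case, with the parameters of
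Proposition~\ref{prop:unc};
\item[--] $C\nu_1$ in the constrained case with $N\ge d$, with the parameters of
Proposition~\ref{prop:con} and $R=2$.
\end{itemize}
\end{proposition}

Appendices~\ref{app:unc} and~\ref{app:con} prove these bounds directly. For a constant sequence, the
error of $\bar x$ is at most the regret. By Proposition~\ref{prop:lower}, both bounds are therefore
optimal in the ranges of Figure~\ref{fig}.

\section{Conclusion}

We have determined the high-dimensional minimax rates of zero-th order optimization for linear
prediction, at every order of smoothness $\beta>2$. The unconstrained rate has no dimension factor,
and the online problem is no harder than the stochastic one.

Several questions are not settled here. (a) For arbitrary $\beta$-smooth convex functions, the gap
between \citet{BP} and \citet{Loginov} remains: our argument needs a fixed matrix of bounded trace
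that dominates the Hessians. (b) When $N>d^{3+2/\beta}$ and $\mu<1/d$, our bounds do not match.
(c) The losses in Proposition~\ref{prop:lower} grow quadratically, and globally Lipschitz losses of
finite smoothness could be easier. (d) The online bounds use a sequence fixed in advance, and we do
not treat adversaries who react to the learner.

\appendix

\section{Proof of the Smoothing Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:smooth}}

Both $\|AZ\|^2$, for fixed $A$, and $\|Z\|_\Sigma^2$ are combinations of squared standard Gaussians
with nonnegative weights of sum at most one. By Jensen's inequality their moments are bounded
independently of $d$.

Expand $\ell(Ax+h)$ to order $m$ and $\nabla\ell(Ax+h)$ to order $m-1$, with $h=\delta rAZ$. The
remainders are at most $\|h\|^\beta$ and $\|h\|^{\beta-1}$. Multiply by $rk(r)$ and integrate over
$r$. This keeps the term of degree zero and removes the other polynomial terms. Integrating over $Z$
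and $(\ell,A)$ gives the first two bounds. The third follows from \eqref{eq:basic}, with constant
$\E|rk(r)|$.

Gaussian integration by parts gives
$\E[f(y\pm\delta rZ)Z\mid r]=\pm\delta r\,\E[\nabla f(y+\delta rZ)\mid r]$. The noises are centered,
so $\E G_\delta(y)=\nabla\hat f_\delta(y)$. By \eqref{eq:basic},
$|f(y+h)-f(y-h)|\le2|\ip{\nabla f(y)}h|+\frac12\|h\|_\Sigma^2$. Hence, for a unit vector $u$,
\[
|\ip u{G_\delta(y)}|\le C\Big(|\ip{\nabla f(y)}Z|+\delta\|Z\|_\Sigma^2
+\frac{|\varepsilon^+|+|\varepsilon^-|}\delta\Big)|\ip uZ| .
\]
Squaring, integrating over the noise, and applying Cauchy--Schwarz in $Z$ gives the bound under
(N1). Under (N2) the conditional variances are at most $2+4\|y\|_\Sigma^2+4\|Z\|_\Sigma^2$, and we
also use $\|\nabla f(y)\|\le1+\|y\|_\Sigma$. \qed

\subsection{Proof of Lemma~\ref{lem:onesided}}

Suppose that $\psi\ge0$ and $\nabla^2\psi\preceq\lambda\Sigma$ on $\rb^d$. Then
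$0\le\psi(y)+t\ip{\nabla\psi(y)}w+\frac\lambda2t^2\|w\|_\Sigma^2$ for all real $t$. Taking the
discriminant, and then $w=\nabla\psi(y)$, gives
\begin{equation}\label{eq:self}
|\ip{\nabla\psi(y)}w|\le\sqrt{2\lambda\psi(y)}\,\|w\|_\Sigma,\qquad
\|\nabla\psi(y)\|^2\le2\lambda\psi(y).
\end{equation}
Take $\psi(y)=\hat f_\delta(y)-f(x)-\ip{\nabla f(x)}{y-x}+\eta$. By Lemma~\ref{lem:smooth},
\[
0\le B_f(y,x)\le\psi(y)\le B_f(y,x)+2\eta,\qquad\nabla^2\psi\preceq L\Sigma .
\]
Since $b=\int_0^1\nabla\psi(x+tD)\,dt$, we have $\ip bD=\psi(x+D)-\psi(x)\ge B-2\eta$. Convexity of
$f$ gives $B_f(x+tD,x)\le B$ for $t\in[0,1]$, so $\psi\le B+2\eta$ on the segment. Now
\eqref{eq:self} yields the bound on $\|b\|^2$, and also
\[
|\ip bw|\le\sqrt{2L(B+2\eta)}\,\|w\|_\Sigma\le\tfrac12B+\eta+L\|w\|_\Sigma^2 .
\]
Subtracting proves \eqref{eq:onesided}. \qed

\medskip
We will also use \eqref{eq:self} with $\psi=B_f(\cdot,x)$ and $\lambda=1$:
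\begin{equation}\label{eq:coco}
|\ip{\nabla f(y)-\nabla f(x)}w|\le\tfrac12B_f(y,x)+\|w\|_\Sigma^2,\qquad
\|\nabla f(y)-\nabla f(x)\|^2\le2B_f(y,x).
\end{equation}

\section{Analysis of the Coupled Gradient Descents}\label{app:master}

We treat both settings at once, for a sequence $f_1,\dots,f_N\in\G$. Let
$F_n=f_n+\frac\mu2\|\cdot\|^2$, with $\mu=0$ in the unconstrained case. Fix $\xs\in K\cap\mathbb B$
and let $R_\star=\|x_1-\xs\|$. Constants in this appendix do not depend on $\gamma$, $\delta$ or $s$.
By Lemma~\ref{lem:smooth}, \eqref{eq:basic} and induction, the iterates have finite second moments,
so all expectations below are finite.

\paragraph{Notation.}
Let $z_n^j$ be the value of $z^j$ at the start of round $n$, and let $D_n^j=s_j(z_n^j-z_n^{j+1})$. Let
$\hat g_n^j$ equal $G$ if level $j$ is drawn in round $n$, and zero otherwise. Its conditional mean
given the past is
\[
g_n^j=\int_0^1\nabla\hat f_{n,\delta_j}(x_n+tD_n^j)\,dt=:\nabla f_n(x_n)+b_n^j .
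\]
Set $\hat g_n^{-1}=g_n^{-1}=0$, so that \eqref{eq:alg} reads
$z_{n+1}^j=z_n^j-\gamma_j(\hat g_n^j-\hat g_n^{j-1})$. Define the accumulated noise
\[
\zeta_n^j=-\gamma_j\sum_{i<n}\big[(\hat g_i^j-g_i^j)-(\hat g_i^{j-1}-g_i^{j-1})\big],\qquad0\le j\le J,
\]
except that $\zeta_n^0=0$ in the constrained case. Let $\zeta_n^{J+1}=x_1-\xs$ and
$\tilde z_n^j=z_n^j-\zeta_n^j$. In particular $\tilde z_n^{J+1}=\xs$. Finally, let
\[
\eta_j=L\delta_j^\beta,\qquad B_n^j=B_{f_n}(x_n+D_n^j,x_n),\qquad B_n^\star=B_{f_n}(\xs,x_n).
\]
For a fixed $M\in\{0,\dots,N\}$, write $\Av[X]=\frac1N\sum_{n\le M}\E X_n$, and set
\[
S=\Av\Big[B^\star+\sum_{j=0}^J\frac{B^j}{s_j}\Big],\qquad
P=\sum_{j=0}^J\frac{\E\|\tilde z_{M+1}^j-\xs\|^2}{2\gamma_jN},\qquad
\kappa=\frac{\gamma^2N}{\delta^2}.
\]
Let $v=\kappa+\gamma$ in the unconstrained case and $v=\gamma d/\delta^2$ in the constrained case.

\begin{lemma}\label{lem:master}
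Suppose that $W\ge1$ satisfies
\begin{equation}\label{eq:W}
\Av\big[\hat g^j(\hat g^j)^\top\big]\preceq W\,p_j^{-1}\delta_j^{-2}\,I\qquad(0\le j\le J).
\end{equation}
Then for $n\le M+1$, $j\le J$, and every deterministic $\Sigma\succeq0$ of trace at most one,
\begin{equation}\label{eq:noise}
\E\|\zeta_n^j\|_\Sigma^2\le C\,2^{(2+3\theta)j}\kappa W .
\end{equation}
Moreover,
\begin{equation}\label{eq:master}
\Av[F(x)-F(\xs)]+P+\Big(\frac12-C\gamma(1+s)\Big)S
\le C\Big(\frac{R_\star^2}{\gamma N}+\frac{\delta^\beta}s+(s\kappa+v)W\Big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the noise.} Martingale increments are orthogonal, so
\[
\E\,\zeta_n^j(\zeta_n^j)^\top\preceq2\gamma_j^2N\,\Av\big[\hat g^j(\hat g^j)^\top+\hat g^{j-1}(\hat g^{j-1})^\top\big]
\preceq4\gamma_j^2NW\,p_j^{-1}\delta_j^{-2}\,I .
\]
Since $p_j\ge(1-2^{-\theta})2^{-\theta j}$, taking the trace against $\Sigma$ gives \eqref{eq:noise}.

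\emph{Step 2: a lower bound on the linear regrets.} We drop the index $n$. Summation by parts and
$\tilde z^{J+1}=\xs$ give
\[
Q:=\sum_{j=0}^J\ip{g^j-g^{j-1}}{\tilde z^j-\xs}
=\ip{\nabla f(x)}{\tilde z^0-\xs}+\sum_{j=0}^J\ip{b^j}{\tilde z^j-\tilde z^{j+1}} .
\]
We have $s_j(\tilde z^j-\tilde z^{j+1})=D^j-s_j(\zeta^j-\zeta^{j+1})$. Lemma~\ref{lem:onesided} with
$w=s_j(\zeta^j-\zeta^{j+1})$ therefore gives
\[
\ip{b^j}{\tilde z^j-\tilde z^{j+1}}\ge\frac{B^j}{2s_j}-\frac{3\eta_j}{s_j}-Ls_j\|\zeta^j-\zeta^{j+1}\|_\Sigma^2 .
\]
Next, $\ip{\nabla f(x)}{x-\xs}=f(x)-f(\xs)+B^\star$, so by \eqref{eq:coco},
\[
\ip{\nabla f(x)}{\tilde z^0-\xs}\ge f(x)-f(\xs)+\tfrac12B^\star-\|\zeta^0\|_\Sigma^2-\ip{\nabla f(\xs)}{\zeta^0}.
\]
The sequence is fixed in advance, so $\nabla f_n(\xs)$ and $\Sigma_n$ are deterministic. The last term
thus has mean zero, and \eqref{eq:noise} applies with $\Sigma=\Sigma_n$. In both settings
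$\Av\|\zeta^0\|_\Sigma^2\le CvW$. Since $\beta-2=8\theta$,
\[
\frac{\eta_j}{s_j}=L\frac{\delta^\beta}s\,2^{-4\theta j},\qquad
s_j2^{(2+3\theta)j}=s\,2^{-\theta j},\qquad
s_J\|\zeta^{J+1}\|_\Sigma^2\le\frac{R_\star^2}{\gamma N}.
\]
Summing the geometric series yields
\begin{equation}\label{eq:Qlow}
\Av[Q]\ge\Av[f(x)-f(\xs)]+\frac S2-C\Big(\frac{R_\star^2}{\gamma N}+\frac{\delta^\beta}s+(s\kappa+v)W\Big).
\end{equation}

\emph{Step 3: an upper bound.} At each level without projection,
$\tilde z_{n+1}^j=\tilde z_n^j-\gamma_j(g_n^j-g_n^{j-1})$. Expanding the squared distance to $\xs$
gives
\begin{equation}\label{eq:ogd}
\Av\ip{g^j-g^{j-1}}{\tilde z^j-\xs}
=\frac{R_\star^2-\E\|\tilde z_{M+1}^j-\xs\|^2}{2\gamma_jN}+\frac{\gamma_j}2\Av\|g^j-g^{j-1}\|^2 .
\end{equation}
Here $g^j-g^{j-1}=b^j-b^{j-1}$ for $j\ge1$, and $g^0=\nabla f(x)+b^0$. By Lemma~\ref{lem:onesided},
$\|b^j\|^2\le2L(B^j+2\eta_j)$. By \eqref{eq:basic}, $\|\nabla f(\xs)\|\le2$, so \eqref{eq:coco} gives
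$\|\nabla f(x)\|^2\le8+4B^\star$. Also $\gamma_j\le\gamma_{j+1}\le C\gamma s/s_j$ and
$\sum_j\gamma_{j+1}\eta_j\le C\gamma$. Hence the last terms of \eqref{eq:ogd} sum to at most
$C\gamma+C\gamma(1+s)S$. Note that $\gamma\le v$ in both settings.

At level $0$ in the constrained case, the projection \eqref{eq:proj} does not increase the distance
to $\xs$, so
\[
\Av\ip{g^0+\mu x}{x-\xs}\le\frac{R_\star^2-\E\|z_{M+1}^0-\xs\|^2}{2\gamma N}+\gamma\big(\Av\|\hat g^0\|^2+1\big).
\]
The last term is at most $CvW$ by \eqref{eq:W}, and
$\ip{\mu x}{x-\xs}\ge\frac\mu2(\|x\|^2-\|\xs\|^2)$. Since $\sum_j1/\gamma_j\le C/\gamma$, in both
settings
\[
\Av[Q]+\frac\mu2\Av\big[\|x\|^2-\|\xs\|^2\big]+P\le C\frac{R_\star^2}{\gamma N}+CvW+C\gamma(1+s)S .
\]
Together with \eqref{eq:Qlow} this is \eqref{eq:master}.
\end{proof}

\paragraph{The value of $W$ under (N1).}
By \eqref{eq:coco}, $\|\nabla f(x+tD^j)\|^2\le3(4+2B^\star+2B^j)$ for $t\in[0,1]$. Moreover
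$\Av[B^\star+B^j]\le(1+s)S$. By Lemma~\ref{lem:smooth}, condition \eqref{eq:W} therefore holds with
\begin{equation}\label{eq:W1}
W=C\big(1+\delta^2(1+s)S\big).
\end{equation}

\section{Proofs for Unconstrained Optimization}\label{app:unc}

We prove Proposition~\ref{prop:unc} and the first part of Proposition~\ref{prop:online}. Since
$N=\tau^{-3-2/\beta}$ and $\tau\le1$, the parameters satisfy
\[
\gamma N=\alpha^2/\tau,\qquad\delta^\beta\le\tau,\qquad\kappa=\alpha^2\tau,\qquad
\gamma\le\alpha^2\tau,\qquad\delta\le\alpha .
\]
Take $\alpha$ small enough that the coefficient of $S$ in \eqref{eq:master} is at least $1/4$. As
$R_\star\le1$, we get, with $C$ independent of $\alpha$,
\begin{equation}\label{eq:uncm}
\Av[f(x)-f(\xs)]+P+\frac S4\le C\tau\,(\alpha^{-2}+\alpha^2W).
\end{equation}

\paragraph{Under (N1).}
Take $M=N$ and substitute \eqref{eq:W1}. The multiple of $S$ on the right is at most $C\alpha^4S$,
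which is at most $S/4$ for small $\alpha$. The regret against $\xs$ is thus at most
$C\alpha^{-2}\tau$. If $f_n=f$, Jensen's inequality gives the same bound for $\bar x$.

\paragraph{Under (N2).}
Now $f_n=f$ and $\xs$ is a global minimizer, so each term on the left of \eqref{eq:uncm} is
nonnegative. We show by induction on $n$ that
\begin{equation}\label{eq:ind}
\E\,\hat g_n^j(\hat g_n^j)^\top\preceq W\,p_j^{-1}\delta_j^{-2}\,I\qquad(0\le j\le J)
\end{equation}
for a constant $W\ge1$ fixed below. Suppose this holds for all $n\le M$, where $0\le M<N$. Then
\eqref{eq:W} holds, and \eqref{eq:uncm} gives $\gamma NP\le C(1+\alpha^2W)$. Writing
$z^j=\xs+(\tilde z^j-\xs)+\zeta^j$ and using \eqref{eq:noise},
\[
\E\|z_{M+1}^j\|_\Sigma^2\le3+6\gamma_jNP+3\,\E\|\zeta_{M+1}^j\|_\Sigma^2\le C\,2^{(2+3\theta)j}(1+\alpha^2W)
\qquad(j\le J).
\]
Since $s_j=2^{-(2+4\theta)j}$ and $z^{J+1}=0$, it follows that
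$\E\|x_{M+1}+tD_{M+1}^j\|_\Sigma^2\le C(1+\alpha^2W)$ for all $j\le J$ and $t\in[0,1]$. By
Lemma~\ref{lem:smooth}, \eqref{eq:ind} holds at $n=M+1$ with $C_1(1+\alpha^2W)$ in place of $W$, where
$C_1\ge1$ depends only on $\beta$. Choosing $W=2C_1$ and $\alpha^2\le1/(2C_1)$ closes the induction.
Then \eqref{eq:uncm} with $M=N$ and Jensen's inequality finish the proof. \qed

\section{Proofs for Constrained Optimization}\label{app:con}

\subsection{Proof of Proposition~\ref{prop:con} and of the second part of Proposition~\ref{prop:online}}

We have $\nu_1^2=d/(N\bar\delta^2)$, $\bar\delta^{\beta+2}\le d^2/N$, and $N^{-1/2}\le\nu_1\le1$.
Therefore
\[
v=R\nu_1,\qquad s\kappa=\alpha^2R\nu_1\,\frac{N\bar\delta^{\beta+2}}{d^2}\le R\nu_1,\qquad
\frac{\delta^\beta}s\le R\nu_1,\qquad\gamma(1+s)\le3\alpha^2 .
\]
Substitute \eqref{eq:W1} into \eqref{eq:master} with $M=N$. The multiple of $S$ on the right is at
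most $C\delta^2R\nu_1(1+s)S\le C\alpha^2S$, because $R\nu_1\le2$ and $R\nu_1s\le1$. For small $\alpha$
it is absorbed on the left. What remains is
\[
\Av[F(x)-F(\xs)]\le C\nu_1\big(R+\alpha^{-2}R_\star^2/R\big).
\]
This is the online bound, and Jensen's inequality gives the stochastic one. \qed

\subsection{Proof of Proposition~\ref{prop:sc}}

Let $\xs$ minimize $F$ on $K$. We give one algorithm for each of $\nu_1$ and $\nu_2$.

\paragraph{The bound $C\nu_1^2/\mu$.}
Let $C_0\ge1$ be the constant of Proposition~\ref{prop:con}. Run stages $i=0,1,\dots$ of length
$N_i=2^id$ as long as the budget allows, starting each stage at the output of the previous one. The
last stage has length at least $N/4$. Let $e_i$ be the value of $\nu_1$ at horizon $N_i$. Then $e_0=1$,
and $e_i^2\le2e_{i+1}^2$ because $N\nu_1^2$ is nondecreasing in $N$. Stage $i$ uses
$R_i=\min\{2,8C_0e_i/\mu\}$.

We claim that the starting point of stage $i$ has mean squared distance at most $R_i^2$ from $\xs$.
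This holds for $i=0$, since $R_0=2$. If it holds for $i$, Proposition~\ref{prop:con}, applied
conditionally on the starting point, bounds the error of stage $i$ by
$2C_0e_iR_i\le16C_0^2e_i^2/\mu$. By strong convexity, the mean squared distance of its output from
$\xs$ is at most $32C_0^2e_i^2/\mu^2\le(8C_0e_{i+1}/\mu)^2$. It is also at most $4$, which proves the
claim. The last stage has $e_i^2\le4\nu_1^2$, so its error is at most $64C_0^2\nu_1^2/\mu$.

\paragraph{The bound $C\nu_2^2/\mu$.}
Let $\delta=(d/N)^{1/(2\beta)}$, $h_n=4/(\mu(n+1))$, and
$x_{n+1}=\Pi_K(x_n-h_n(G_\delta(x_n)+\mu x_n))$. Put $\Delta_n=\E\|x_n-\xs\|^2$. By
Lemma~\ref{lem:smooth}, the bias $b$ of the estimate satisfies
$|\ip b{x_n-\xs}|\le L^2\delta^{2\beta-2}/\mu+\frac\mu4\|x_n-\xs\|^2$. With strong convexity this gives
\[
\Delta_{n+1}\le\frac{n-1}{n+1}\Delta_n-2h_n\E[F(x_n)-F(\xs)]+Ch_n\frac{\delta^{2\beta-2}}\mu+Ch_n^2\frac d{\delta^2}.
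\]
Multiply by $n/(2h_n)=\mu n(n+1)/8$ and sum over $n$; the terms in $\Delta_n$ telescope. The average
of the $x_n$ with weights proportional to $n$ has error at most
$C(\delta^{2\beta-2}+d/(N\delta^2))/\mu\le C\nu_2^2/\mu$. \qed

\section{Proof of the Lower Bounds}\label{app:lower}

Both proofs use a standard information bound. Let $\sigma$ be a vector of independent uniform signs,
split into blocks $\sigma_{(i)}$. Let $T$ be the transcript, including the learner's randomness, and
let $\mathbb P_\sigma$ be its law. If the law $\mathbb Q_{i,\sigma}$ does not depend on
$\sigma_{(i)}$, then
\begin{equation}\label{eq:info}
\E\big\|\E[\sigma\mid T]\big\|^2\le2\sum_jI(\sigma_j;T)\le2\sum_iI\big(\sigma_{(i)};T\mid\sigma_{(-i)}\big)
\le2\sum_i\E\,\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb Q_{i,\sigma}).
\end{equation}
The three steps are Pinsker's inequality, independence of the signs, and the variational formula for
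mutual information.

\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{The hard functions.}
Fix an integer $p\le d$ with $1\le p^2\le N$. Set
\[
\delta=\max\big\{(p^2/N)^{\frac1{\beta+2}},(p/N)^{\frac1{2\beta}}\big\}\le1,\qquad
q=\lceil p\delta^{\beta-2}\rceil,\qquad l=\lfloor p/q\rfloor,\qquad
H=\frac1{4p},\qquad\omega=\frac{\delta^\beta}{16q}.
\]
Then $1\le q\le p$ and $p/2\le ql\le p$. Let $\nu(p)=\sqrt{p/N}/\delta$; this is the quantity $\nu$ of
\eqref{eq:nu} with $p$ in place of $d$. The definition of $\delta$ means that
$\min\{N\delta^{2\beta}/p,\ N\delta^{\beta+2}/p^2\}=1$. Since $q$ lies between
$\max\{1,p\delta^{\beta-2}\}$ and twice that number,
\begin{equation}\label{eq:balance}
\frac12\le\frac{N\delta^{2\beta}}{qp}\le1 .
\end{equation}
Split the first $ql$ coordinates into $q$ blocks of size $l$, and let $\Pi$ be the projection onto
these coordinates. For $\sigma\in\{\pm1\}^{ql}$, let $u_i$ be the unit vector equal to
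$\sigma_{(i)}/\sqrt l$ on block $i$ and to zero elsewhere. Define
\[
f_\sigma(x)=\frac H2\|\Pi x\|^2-\omega\sum_{i=1}^q\sin\big(\ip{u_i}x/\delta\big).
\]

\paragraph{Membership in $\G$.}
Complete $u_1,\dots,u_q$ to an orthonormal basis $u_1,\dots,u_{ql}$ of the range of $\Pi$. Draw
$(\ell,A)$ as follows.
\begin{itemize}
\item For each $i\le q$, with probability $\frac1{2q}$, take $A=u_i^\top$ and
$\ell(t)=\frac q{4p}t^2-\frac18\delta^\beta\sin(t/\delta)$.
\item For each $i>q$, with probability $\frac1{2p}$, take $A=u_i^\top$ and $\ell(t)=t^2/4$.
\item With the remaining probability, take $A=0$ and $\ell=0$.
\end{itemize}
Then $\E\,\ell(Ax)=f_\sigma(x)$. The last two losses are clearly admissible. For the first,
$\frac q{2p}\in[\frac12\delta^{\beta-2},\frac12]$, so $0\le\ell''\le1$, and $|\ell'(0)|\le1$. Since
$m\ge2$,
\[
|\ell^{(m)}(t)-\ell^{(m)}(t')|\le\tfrac18\delta^{\beta-m}\min\{2,|t-t'|/\delta\}\le|t-t'|^{\beta-m}.
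\]

\paragraph{Comparison with quadratics.}
Let $w=\frac\omega\delta\sum_{i\le q}u_i$ and $g=\|w\|=\delta^{\beta-1}/(16\sqrt q)$, so that
$w=g\sigma/\sqrt{ql}$. By \eqref{eq:balance},
\begin{equation}\label{eq:g}
\frac{\nu(p)}{16\sqrt2}\le g\le\frac{\nu(p)}{16}.
\end{equation}
Let $F_\sigma=f_\sigma+\frac\mu2\|\cdot\|^2$ and $\lambda=H+\mu$. From $|\sin t-t|\le t^2/2$ and
$\omega/(2\delta^2)\le H/4$ we obtain
\begin{equation}\label{eq:sandwich}
F_\sigma(x)\ge\frac\lambda4\|\Pi x\|^2-\ip wx,\qquad
F_\sigma(x)\le\frac{3\lambda}4\|x\|^2-\ip wx .
\end{equation}
Evaluating the upper bound at $x=tw/g$ with $t=\min\{1,2g/(3\lambda)\}$ gives
\begin{equation}\label{eq:best}
\min_{\mathbb B}F_\sigma\le-\min\Big\{\frac g2,\frac{g^2}{3\lambda}\Big\}.
\end{equation}

\paragraph{What the learner can know.}
Let $\mathbb Q_{i,\sigma}$ be the law of the transcript when the $i$-th sine is deleted from
$f_\sigma$. It does not depend on $\sigma_{(i)}$. The deletion changes the function by at most
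$\omega$ at every point, so the chain rule gives
$\mathrm{KL}(\mathbb P_\sigma\|\mathbb Q_{i,\sigma})\le2N\cdot\omega^2/2$. Put $\bar w=\E[w\mid T]$.
By \eqref{eq:info} and \eqref{eq:balance},
\[
\E\|\bar w\|^2\le\frac{g^2}{ql}\cdot2qN\omega^2\le\frac{g^2}{64}\cdot\frac{N\delta^{2\beta}}{qp}\le\frac{g^2}{64}.
\]
Conditioning on $T$ in \eqref{eq:sandwich}, every output satisfies
\begin{equation}\label{eq:learner}
\E F_\sigma(\hat x)\ge\E\Big[\frac\lambda4\|\Pi\hat x\|^2-\ip{\bar w}{\Pi\hat x}\Big]\ge-\frac{g^2}{64\lambda}.
\end{equation}
If $\hat x\in\mathbb B$, the same expression is also at least $-\E\|\bar w\|\ge-g/8$.

\paragraph{Part (ii).}
Take $p=d$. By \eqref{eq:best} and the two bounds just obtained, the error averaged over $\sigma$ is at
least $\frac34\min\{g/2,g^2/(3\lambda)\}$. Now use \eqref{eq:g} and $\lambda\le\mu+1/d$.

\paragraph{Part (i).}
Take $\mu=0$ and $p=\lfloor1/\tau\rfloor$, where $\tau=N^{-\beta/(3\beta+2)}$. Then $p\le d$,
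$p^2\le N$ and $p\ge1/(2\tau)$. Since $N\ge p^{3+2/\beta}$,
\[
\nu(p)\le(p^{\beta-2}/N^\beta)^{\frac1{2\beta+4}}\le1/p,
\]
so $g\le H/4$. The function $f_\sigma$ depends only on $\Pi x$, and $f_\sigma(0)=0$. By
\eqref{eq:sandwich} it has a global minimizer of norm at most $4g/H\le1$. By \eqref{eq:best} and
\eqref{eq:learner}, the average error is at least $(\frac13-\frac1{64})g^2/H\ge cp\,\nu(p)^2$. Finally,
$p\le1/\tau$ and $N=\tau^{-3-2/\beta}$ imply $\delta\le\tau^{1/\beta}$. Hence
$p\,\nu(p)^2=p^2/(N\delta^2)\ge\tau/4$. \qed

\subsection{Proof of Proposition~\ref{prop:loglower}}

Let $p=\lceil N^{1/3}\rceil\le d$. The features will lie in the first $p$ coordinates, so we may work
in $\rb^p$. Let $\E_0$ denote expectation under the uniform law on the unit sphere. For
$\sigma\in\{\pm1\}^p$ let $w=\sigma/(10\sqrt p)$, and let $a$ have density $1+\ip wa$ with respect to
the uniform law. Then $\E a=w/p$.

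Write $\log(1+e^{-t})=\log2-t/2+\log\cosh(t/2)$. The last term is even, so its mean does not depend
on $w$. Thus
\[
f_\sigma(x)=\log2+\phi(\|x\|)-\frac{\ip wx}{2p},\qquad\phi(\rho)=\E_0\log\cosh(\rho a_1/2).
\]
We have $\log\cosh(t/2)\le t^2/8$ for all $t$, and $\log\cosh(t/2)\ge t^2/10$ for $|t|\le1$. Since
$\phi$ is convex and $\phi(0)=0$,
\[
\frac{\min\{\rho^2,\rho\}}{10p}\le\phi(\rho)\le\frac{\rho^2}{8p}\qquad(\rho\ge0).
\]
As $\|w\|=1/10$, the lower bound shows that $f_\sigma(x)>f_\sigma(0)$ for $\|x\|\ge1$. So $f_\sigma$
has a minimizer in $\mathbb B$. The upper bound at $x=2w$ gives
$\min f_\sigma\le\log2-\|w\|^2/(2p)$. Put $\bar w=\E[w\mid T]$, which has norm at most $1/10$.
Conditioning on $T$ and minimizing the lower bound over $\|\hat x\|$ gives
\[
\E f_\sigma(\hat x)\ge\log2-\frac{5\,\E\|\bar w\|^2}{8p}.
\]

It remains to bound $\E\|\bar w\|^2$. A query at $0$ carries no information. The response to a query
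in the unit direction $u$ is a function of $t=\ip au$. The law of $t$ has density $1+t\ip wu$ with
respect to its law under $\E_0$, and $\E_0t^2=1/p$. Let $\mathbb Q_{j,\sigma}$ be the law of the
transcript when $w_j$ is replaced by $0$. All the densities are at least $1/2$. Bounding relative
entropy by the $\chi^2$ divergence, this query adds at most $2w_j^2u_j^2/p$ to
$\mathrm{KL}(\mathbb P_\sigma\|\mathbb Q_{j,\sigma})$. Summing over $j$ and over the $2N$ queries
gives at most $4N/(100p^2)$. By \eqref{eq:info} with blocks of size one,
\[
\E\|\bar w\|^2\le\frac{\|w\|^2}p\cdot\frac{8N}{100p^2}\le\frac{\|w\|^2}2 .
\]
The error averaged over $\sigma$ is therefore at least
$(\frac12-\frac5{16})\|w\|^2/p\ge cN^{-1/3}$. \qed

\end{document}
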